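# The Environment Cost of Efficient Sparse Invariant Risk Minimization in Linear Models with Random Covariance Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Invariant Risk Minimization (SparseIRM) selects $k$ invariant features out of $d$ by minimizing over masks. Its guarantee concerns the global minimizer, and finding an invariant mask is NP-hard in the worst case. We ask how many environments remove this obstacle.

We study linear models whose feature covariance receives an independent, nearly isotropic, sub-Gaussian shift in each environment. The correlations between non-invariant features and the label are arbitrary. With a sample size polynomial in $d$ and in the inverse shift size, $\tilde O(\min\{k,d/k\})\le\tilde O(\sqrt d)$ environments let a polynomial-time algorithm list $d$ candidates, one of which approximates the invariant predictor. A rule that stays sparse throughout attains $k$, and a rule that fits dense predictors and prunes at the end attains $d/k$.

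Under the partite planted clique conjecture, this count is optimal over the model class up to a factor $d^{\varepsilon}$, at every polynomial sparsity level. The hard instances have small shifts, and exhaustive search solves them from $O(\log d)$ environments. For exact moments and $k\le\sqrt d$, we also match an algorithm running in time $d^{\tilde O(k/E)}$ on $E$ environments with a lower bound against polynomials of degree $o(k/E)$.

## 1. Introduction

Predictors trained on pooled data often rely on correlations that change after deployment. Invariant Risk Minimization (IRM; Arjovsky et al., 2019) responds by seeking features on which one predictor is optimal in every training environment. Zhou et al. (2022) showed that overparameterization can defeat this criterion. They proposed SparseIRM, which imposes a feature budget throughout training, and contrasted it with pruning a trained dense model (Zhang et al., 2021).

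Their motivation was a conflict between trainability and generalization. Their theorem addresses generalization: in a linear model, the best sparse mask is the invariant one. Two questions about trainability remain.

- **When can that mask be found?** Deciding whether an invariant mask exists is NP-hard (Gu et al., 2025). Known efficient methods restrict how the spurious features are generated or how they reveal themselves.
- **When should sparsity be imposed?** It is not known whether sparse training or late pruning uses environments as well as an efficient algorithm can.

We study both questions for linear prediction under random covariance shift. Each invariant feature supplies one valid linear equation per environment. The other features supply equations that may be arbitrarily wrong, and we do not know which equations are which.

With $E$ environments, one invariant feature supplies $E$ equations for a $k$-sparse unknown, which suggests $E\approx k$. All invariant features together supply $kE$ equations for $d$ unknowns, which suggests $E\approx d/k$. We show that both counts are attainable, even though only a fraction $k/d$ of the equations is known to be valid. We also show that, conjecturally, no efficient algorithm beats the smaller count.

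Our contributions are as follows.

- **An algorithm.** Under the shift model of Section 3.1, with polynomially many samples, $\tilde O(\min\{k,d/k\})$ environments suffice to list-recover the invariant predictor in polynomial time (Theorem 3). If its coefficients exceed twice the target accuracy, we recover the invariant mask whenever it is the unique SparseIRM optimum (Corollary 1).
- **A matching barrier.** Under the partite planted clique conjecture, $d^{-\varepsilon}\min\{k,d/k\}$ environments do not suffice on a Gaussian family with small shifts. Exhaustive search solves this family from $O(\log d)$ environments (Theorem 1).
- **A tradeoff between time and environments.** With exact moments and $\mathrm{polylog}(d)\le E\le k$, time $d^{\tilde O(k/E)}$ suffices (Theorem 4). For $k\le\sqrt d$, polynomials of degree $o(k/E)$ cannot detect the invariant mask (Theorem 2).

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\Pi_V$ for orthogonal projection onto $V$. Masks are subsets of $[d]$, with indicators $\mathbf 1_S$. The letters $c,C$ denote positive universal constants. A GOE matrix is symmetric with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. The notation $\tilde O$ hides powers of the quantity $\Lambda$ of Section 4.2, which is logarithmic in $d$ when the other model parameters are bounded.

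## 2. Related Work

### 2.1. Invariance and its computational cost

Invariant causal prediction (Peters et al., 2016) and environment invariant least squares (Fan et al., 2024) search over subsets. Zhang et al. (2026) organize the search as a mixed-integer program.

Efficient methods use additional structure. Rothenhäusler et al. (2019) and Wang et al. (2024) use additive interventions. Chen et al. (2021) and Wang et al. (2022) use invariant features whose distribution is fixed. Du and Banerjee (2025) study hard thresholding for SparseIRM-type models. The relaxation of Gu et al. (2025) is efficient when small subsets expose the spurious features. Our assumption is of a different kind, since it concerns only the second moments of the features.

On the negative side, Gu et al. (2025) prove worst-case hardness with two environments. Zhou et al. (2026) transfer a statistical–computational gap from a black-box sparse recovery hypothesis. Neither locates the number of environments at which hardness ends.

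### 2.2. Sparse and batched regression

Our sparse rule is generalized orthogonal matching pursuit (Wang et al., 2012), with environments in the role of samples. Our dense rule adapts the subspace step of Kong et al. (2020) and its gradient version in Jain et al. (2023).

The underlying problem resembles list-decodable regression with batches (Das et al., 2023; Diakonikolas et al., 2025), with inlier fraction $\alpha=k/d$. The guarantee of Jain et al. uses $\tilde\Omega(d/\alpha^2)$ independent batches. We have only $d$ batches, and they are dependent because they are rows of the same matrices. Lemma 5 handles this dependence.

### 2.3. Average-case lower bounds

We use rejection kernels and Gaussian cloning (Ma and Wu, 2015; Brennan et al., 2018), and the design-matrix rotations of Brennan and Bresler (2020). The new step, Lemma 1, identifies a noisy planted signal with an *exactly* invariant population observed through sampling noise.

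Our low-degree calculation follows the method of Bandeira et al. (2020). The time tradeoff parallels that of Ding et al. (2024) for sparse PCA.

## 3. Investigating the Effect of the Number of Environments on Trainability

### 3.1. Preliminaries

The environments are independent random distributions $P^1,\dots,P^E$ of $(x,y)\in\mathbb R^d\times\mathbb R$. Under each of them, every coordinate has sub-Gaussian norm at most $3$. We observe $n$ independent samples from each. Put $\Sigma^e=\mathbb E^e[xx^\top]$ and $u^e=\mathbb E^e[xy]$. Hats denote empirical versions.

With squared risks $\hat{\mathcal R}^e$, linear SparseIRM with the IRMv1 penalty minimizes
$$
\hat{\mathcal L}(\Phi)=\min_{\operatorname{supp}v\subseteq\Phi}\ \sum_e\Big[\hat{\mathcal R}^e(v)+\lambda\|(\nabla\hat{\mathcal R}^e(v))_\Phi\|^2\Big]
\quad\text{over }|\Phi|\le k. \tag{1}
$$
For a fixed mask, this is a convex quadratic problem.

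**Assumption 1 (invariance).** There are a fixed set $S$ of size $k$ and a fixed $\beta$ supported on $S$, with $\|\beta\|\le R$, such that $(u^e-\Sigma^e\beta)_S=0$ for every $e$.

**Assumption 2 (random covariance shift).** We have $\Sigma^e=\Sigma+\tau W^e$ for a fixed unknown $\Sigma$ and some $\tau\in(0,1]$. For every symmetric $H$,
$$
\mathbb E\langle W^e,H\rangle^2\ge\|H\|_F^2,\qquad
\mathbb E\exp\langle W^e,H\rangle\le\exp(\kappa^2\|H\|_F^2/2).
$$
The *row version* requires this only for $H=e_jv^\top+ve_j^\top$, for one unknown $j\in S$ and all $v$.

The entries of $W^e$ need not be independent. For $j\notin S$, the correlation $u^e_j$ is unrestricted and may be chosen adversarially as a function of $W^e$. Several invariant sets may therefore coexist, which is why we first seek a list.

The learner knows $k,R,\tau,\kappa$. We write $\nu=1/(\tau\sqrt n)$ for the ratio of sampling noise to shift size.

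### 3.2. Analysis of Too Few Environments in a Gaussian Case

**[Settings].** Let $R\le1/2$, $w=\mathbf 1_S/\sqrt k$ and $\beta=Rw$. Let $\omega=(\mathbf 1/\sqrt k,\,2R)\in\mathbb R^{d+1}$. An environment is $N(0,\Omega+\tau\Delta)$, where
$$
\Omega=I+\omega\omega^\top,\qquad
\Delta=\begin{pmatrix}W&Rh\\Rh^\top&0\end{pmatrix},\qquad h_S=(Ww)_S. \tag{2}
$$
Assumption 1 holds, because under $\Omega$ both $u_j$ and $(\Sigma\beta)_j$ equal $2R/\sqrt k$ for $j\in S$. Every feature predicts the label under $\Omega$, and $\Omega$ does not depend on $S$.

We use the search form of the $k$-partite conjecture of Brennan and Bresler (2020). As usual for such reductions, algorithms may use real arithmetic and Gaussian samples.

**Conjecture (partite planted clique).** Fix $a\in(0,1/2)$. Split the vertices of $G(N,1/2)$ into $N^{a+o(1)}$ known equal parts, and plant a clique on one uniformly chosen vertex from each part. No polynomial-time algorithm finds a clique of that size with probability bounded away from zero.

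**Theorem 1.** Fix $\gamma\in(0,1)$ and $\varepsilon>0$. There is a sequence $d\to\infty$, with $k=d^{\gamma+o(1)}$, for which the following holds. Let $\tau=d^{-4}$, $d^8\le n\le d^{10}$ and $R=\nu/2$. There is a random family of the form (2), satisfying Assumptions 1 and 2 with $\kappa=2$, such that:

**(a)** If $C\log d\le E\le d$, then with probability $1-o(1)$ the mask $S$ is the unique minimizer, among masks of size $k$, of
$$
\mathcal J(\Phi)=\sum_e\|(\hat u^e-\hat\Sigma^e\beta_\Phi)_\Phi\|^2,\qquad \beta_\Phi=R\mathbf 1_\Phi/\sqrt k .
$$

**(b)** If $E\le d^{-\varepsilon}\min\{k,d/k\}$ and the conjecture holds, no polynomial-time algorithm outputs, with probability bounded away from zero, a list containing a vector within $R/10$ of $\beta$.

Up to a factor $4$, $\mathcal J$ is the IRMv1 penalty at the predictor that is optimal on $\Phi$ under $\Omega$. Thus the penalty identifies the right mask long before that mask can be found.

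In Theorem 1, each moment equation is observed at a constant signal-to-noise ratio. The next result gives evidence that more samples would not help.

Take $R=1/2$ and $\tau=1/(10\sqrt d)$ in (2). Under $\mathbb P$, the set $S$ is uniform, each $W^e$ is GOE, and the entries of $h^e$ outside $S$ are independent $N(0,1)$. Under $\mathbb Q$, all entries of $h^e$ are independent $N(0,1)$ and independent of $W^e$.

For $E\le d$, all these covariance matrices are positive definite with probability $1-e^{-\Omega(d)}$. A mask containing a coordinate with its own independent Gaussian $h_j$ is almost surely not invariant across two environments. Hence, already for $E=2$, the only invariant mask of size $k$ is $S$ under $\mathbb P$, and there is none under $\mathbb Q$.

**Theorem 2.** Suppose $k\le\sqrt d$ and $24ED\le k$. Every polynomial $f$ of degree at most $D$ in the exact moments $(\Sigma^e,u^e)_{e\le E}$ satisfies
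$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le14\sqrt{ED/k}\,\sqrt{\operatorname{Var}_{\mathbb Q}f}.
$$

## 4. Efficient Sparse Invariant Risk Minimization

### 4.1. Framework

Pair the environments. For each pair $(e,e')$, form $(\hat\Sigma^e-\hat\Sigma^{e'})/\tau$ and $(\hat u^e-\hat u^{e'})/\tau$. In a batch of $m$ pairs, stack the $j$th rows into $\hat A_j\in\mathbb R^{m\times d}$ and the $j$th entries into $\hat b_j\in\mathbb R^m$. The population versions satisfy
$$
b_j=A_j\beta\qquad(j\in S).
$$
The loss $\|\hat b_j-\hat A_jv\|^2$ measures how much the $j$th coordinate of the risk gradient varies across environments.

**Algorithm 1.** Start with $V_j=\{0\}$ for all $j$. Repeat the following $T$ times, each time on a fresh batch.

1. For each $j$, minimize $\|\hat b_j-\hat A_jv\|$ over $v\in V_j$. Let $z_j$ be the residual scaled to unit length, or $0$ if the residual vanishes. Put $g_j=\hat A_j^\top z_j$.
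2. Enlarge the spaces by one of two rules.
   - *Sparse rule.* Add to $V_j$ the $s$ coordinates on which $|g_j|$ is largest.
   - *Dense rule.* Add to every $V_j$ the top $s$ right singular vectors of the matrix $M$ with rows $g_1,\dots,g_d$.

Finally, refit on one more batch and return the $d$ fitted vectors.

The values of $s,T,m$ are given in Appendix D.1. If $s\ge d$, both rules add all of $\mathbb R^d$. The sparse rule keeps every predictor $\tilde O(k)$-sparse at all times. The dense rule learns a shared representation of dimension $\tilde O(d/k)$ and makes no use of sparsity.

### 4.2. Understanding the Two Rules through Theoretical Analysis

For a target accuracy $0<\eta\le R$, put
$$
\rho=1+\nu/\eta,\qquad L=\log(3d\kappa\rho R/\eta),\qquad\Lambda=2\kappa\rho L .
$$

**Theorem 3.** Suppose Assumption 1 holds. In each case below, Algorithm 1 runs in time $\mathrm{poly}(d,n,E)$, and with probability at least $1-1/d$ one of its outputs is within $\eta$ of $\beta$.

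**(a)** The sparse rule is used, the row version of Assumption 2 holds, and
$$E\ge\Lambda^Ck,\qquad n\ge\Lambda^CkR^2/(\tau\eta)^2.$$

**(b)** The dense rule is used, Assumption 2 holds, and
$$E\ge\Lambda^Cd/k,\qquad n\ge\Lambda^CdR^2/(\tau\eta)^2.$$

**Corollary 1.** In either case, suppose also that $|\beta_j|>2\eta$ for all $j\in S$. Prune each output to its $k$ largest coordinates in absolute value, and return the resulting mask $\hat\Phi$ with the smallest objective (1). With probability at least $1-1/d$, we have $\hat{\mathcal L}(\hat\Phi)\le\hat{\mathcal L}(S)$. On this event, $\hat\Phi=S$ whenever $S$ is the unique minimizer of (1).

*Proof.* The accurate output exceeds $\eta$ in absolute value exactly on $S$. So $S$ is among the candidate masks. ∎

The bounds match. On the family of Theorem 1, take $n=d^{10}$ and $\eta=R/10$. Then $\Lambda=O(\log d)$ and both sample conditions of Theorem 3 hold. So $\min\{k,d/k\}\,\mathrm{polylog}(d)$ environments suffice, while $d^{-\varepsilon}\min\{k,d/k\}$ conjecturally do not. In this sense the sparse rule is optimal for $k\le\sqrt d$, and dense fitting followed by pruning is optimal for $k\ge\sqrt d$.

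Part (a) also covers overparameterized problems. For example, $\Sigma^e=I+ff^\top+\operatorname{diag}(f')/2$, with independent random sign vectors $f,f'$, satisfies the row version with $\tau=1/2$ and $\kappa=3$. For constant $R$ and $\eta$, the total sample size is then $k^2\,\mathrm{polylog}(d)$.

With fewer environments, we can pay in time.

**Theorem 4.** Suppose Assumptions 1 and 2 hold and the moments are known exactly, so that $\nu=0$. Let $1\le t\le k$ and $E\ge\Lambda^Ck/t$. In time $d^t\,\mathrm{poly}(d,E)$, one can compute at most $d^t$ vectors such that, with probability at least $1-1/d$, one of them is within $\eta$ of $\beta$.

In the model of Theorem 2, taking $\eta=R/(3\sqrt k)$ and checking each pruned candidate finds $S$ in time $d^{\tilde O(k/E)}$, for $\mathrm{polylog}(d)\le E\le k$. The exponent matches the degree lower bound up to logarithms.

## 5. Limitations

The results concern linear predictors and squared loss. Our rules are linear counterparts of sparse training and late pruning. We do not analyze the neural implementations, and we do not prove that either rule fails where the other is optimal.

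Assumption 2 requires the covariance rows of invariant features to vary. It therefore excludes the linear example of Zhou et al. (2022), in which only spurious variances change.

Theorem 1(b) is conditional and uses small shifts. Theorem 2 is unconditional, but it covers only polynomials and $k\le\sqrt d$. Lattice methods can evade such bounds on discrete signals given at very high precision (Zadik et al., 2022).

## 6. Conclusion

In linear models with random covariance shift, environments keep helping after the invariant mask is identifiable, because they make it computable. With enough samples per environment, $\tilde O(\min\{k,d/k\})$ environments suffice for arbitrary spurious correlations. Under the partite planted clique conjecture, no polynomial improvement holds over this model class.

# Supplemental Material

Appendix A lists the published tools we use. Appendices B and C prove Theorems 1 and 2. Appendix D proves Theorems 3 and 4.

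## A. Basics

We use Bernstein's inequality and standard nets of Euclidean balls (Vershynin, 2018), together with the following facts.

- **Hanson–Wright** (Vershynin, 2018). For a standard Gaussian vector $z$,
$$\Pr(|z^\top Bz-\operatorname{tr}B|\ge x)\le2\exp\big(-c\min\{x^2/\|B\|_F^2,\ x/\|B\|\}\big).$$
- **Matrix Chernoff** (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $B$, with $\mu_-I\preceq\mathbb EY\preceq\mu_+I$. Then $\Pr(\lambda_{\min}(Y)\le2\mu_-/3)\le pe^{-\mu_-/(18B)}$. For $x\ge e\mu_+$, also $\Pr(\|Y\|\ge x)\le p(e\mu_+/x)^{x/B}$.
- **Low-rank nets** (Candès and Plan, 2011). The $d\times d$ matrices of rank at most $s$ and Frobenius norm $1$ have a $1/8$-net of size at most $72^{(2d+1)s}$.
- **Wishart approximation** (Jiang and Li, 2015; Bubeck et al., 2016). Let $\hat I$ be the second-moment matrix of $n$ samples from $N(0,I_p)$. If $p^3/n\to0$, then $\sqrt n(\hat I-I)$ is within $o(1)$ of GOE in total variation.

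## B. Proof of Theorem 1

### B.1. The hard family

We may assume $\varepsilon\le1$. Let $N_0\to\infty$, and choose integers $k_0,d_0,r$ by rounding down the following values.

| Case | $k_0$ | $d_0$ | $r$ |
|---|---|---|---|
| $\gamma<1/2$ | $N_0^{\gamma}$ | $N_0^{1-\gamma}$ | $1$ |
| $\gamma\ge1/2$ | $N_0^{1/2-\varepsilon/4}$ | $N_0^{1/2+\varepsilon/4}$ | $N_0^{\gamma-1/2+\varepsilon/4}$ |

Put $d=k_0d_0$, $k=k_0r$ and $\alpha=k/d=d^{\gamma-1+o(1)}$. The hypothesis of part (b) implies, for large $d$,
$$
E\le k/(r^2\log^6d). \tag{3}
$$
Split $[d]$ into $k_0$ parts of size $d_0$. Let $S$ consist of an independent uniform $r$-subset of each part.

Put $c_j=w/4$ for $j\in S$. For $j\notin S$, put
$$
c_j=\bar c:=\frac{\alpha\,\mathbf 1_{S^c}}{4(1-\alpha)\sqrt k},\qquad\text{so that}\qquad \|\bar c\|^2=\frac{\alpha}{16(1-\alpha)}=o(1).
$$
With an independent GOE matrix $G$, let
$$
g\sim N(0,\Gamma),\qquad\Gamma=\tfrac{16}3I+\tfrac83ww^\top,\qquad
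W=G+\mathcal M(g), \tag{4}
$$
where $\mathcal M(g)=\sum_jg_j(e_jc_j^\top+c_je_j^\top)$.

**Lemma 1.** For large $d$, there is a centered jointly Gaussian pair $(W,h)$ such that
$$
h_S=(Ww)_S,\qquad\operatorname{Cov}(h_{S^c}\mid W)\succeq I,\qquad (W,g)\overset{d}{=}(W,h+2\xi),
$$
where $\xi\sim N(0,I)$ is independent of $(W,h)$.

*Proof.* The density of $(W,g)$ is proportional to
$$
\exp\big(-\tfrac12g^\top\Gamma^{-1}g-\tfrac14\|W-\mathcal M(g)\|_F^2\big),\qquad
\Gamma^{-1}=\tfrac3{16}I-\tfrac1{16}ww^\top .
$$
The contributions of $g_S$ and $g_{S^c}$ to $\mathcal M(g)$ lie in the blocks $S\times S$ and $S^c\times S^c$. So these two vectors are independent given $W$.

The conditional precision of $g_S$ is
$$
\tfrac3{16}I-\tfrac1{16}ww^\top+\tfrac1{16}(I+ww^\top)=\tfrac14I,
$$
and the linear term in the exponent is $\tfrac14g_S^\top(Ww)_S$. Hence $g_S\mid W\sim N((Ww)_S,4I)$.

The conditional precision of $g_{S^c}$ is $(\frac3{16}+\|\bar c\|^2)I+\bar c\bar c^\top\preceq\frac15I$. It remains to draw $h$ given $W$ from $N(\mathbb E[g\mid W],\operatorname{Cov}(g\mid W)-4I)$. ∎

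Use independent copies of this pair in (2), replacing $\Delta$ by $0$ if $\|\Delta\|_F>d^2$. That event has probability $e^{-\Omega(d)}$. Every environment is then a valid Gaussian with coordinate variances at most $3$.

Since $\|\mathcal M(g)\|_F\le\|g\|/2$ and $\Gamma\preceq8I$, before truncation we have
$$2\|H\|_F^2\le\operatorname{Var}\langle W,H\rangle\le4\|H\|_F^2 .$$
The truncation is symmetric, so it cannot increase the moment generating function. By Cauchy–Schwarz, it reduces the variance by $o(\|H\|_F^2)$. Assumption 2 therefore holds with $\kappa=2$.

**Lemma 2.** For $E\le d$, the empirical second-moment matrices of $(x,y)$ are jointly within $o(1)$ in total variation of
$$
\Omega+\tau\Delta^e+2\tau R\,\Omega^{1/2}Z^e\Omega^{1/2},\qquad e\le E. \tag{5}
$$
Here the $\Delta^e$ are untruncated and the $Z^e$ are independent GOE matrices.

*Proof.* Apply the Wishart approximation in dimension $p=E(d+1)$, for which $p^3=O(d^6)=o(n)$, and keep the $E$ diagonal blocks. Since $n^{-1/2}=2\tau R$, this gives (5) with truncated $\Delta^e$ and with $\Omega+\tau\Delta^e$ in place of $\Omega$ in the noise term.

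We have $\Omega\succeq I$ and $\tau\|\Delta^e\|\le d^{-2}$. So the two noise laws are Gaussians in dimension $O(d^2)$ whose covariances have relative eigenvalues $1+O(d^{-2})$. Their Kullback–Leibler divergence is $O(d^{-2})$ per environment. Sum over $e$, apply Pinsker's inequality, and remove the truncation. ∎

### B.2. Proof of part (a)

Work in model (5). Fix a mask $\Phi$ of size $k$ with $|\Phi\setminus S|=\ell\ge1$, and put $w_\Phi=\mathbf 1_\Phi/\sqrt k$. For one environment, let
$$
f_\Phi=\frac{(\hat u-\hat\Sigma\beta_\Phi)_\Phi}{\tau R}=(\tilde h-\tilde Ww_\Phi)_\Phi,\qquad
\tilde h=\frac{\hat u-u}{\tau R},\quad\tilde W=\frac{\hat\Sigma-\Sigma}\tau ,
$$
where $\Sigma,u$ are the blocks of $\Omega$. Extend $f_\Phi$ by zero to $\mathbb R^d$.

The vector $f_\Phi$ is $(h-Ww_\Phi)_\Phi$ plus independent centered sampling noise. The second moment of that noise does not depend on $\Phi$, because $\Omega$ is exchangeable in the features. Lemma 1 therefore gives
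$$\mathbb E(\|f_\Phi\|^2-\|f_S\|^2)\ge\ell .$$

The restriction of $\Omega$ to $\Phi\cup S$ and the label has norm at most $4$. So, on these indices, $(\tilde W,\tilde h)$ has a covariance operator of norm $O(1)$. The same then holds for $f_\Phi\pm f_S$. Moreover,
$$\mathbb E\|f_\Phi-f_S\|^2\le C(k\|w_\Phi-w\|^2+\ell)=O(\ell).$$
Thus $\|f_\Phi\|^2-\|f_S\|^2=\langle f_\Phi-f_S,f_\Phi+f_S\rangle$ is a Gaussian quadratic form with operator norm $O(1)$ and squared Frobenius norm $O(\ell)$.

Summing over environments, Hanson–Wright gives $\Pr(\mathcal J(\Phi)\le\mathcal J(S))\le2e^{-cE\ell}$. There are at most $d^{2\ell}$ masks for each $\ell$, and a union bound finishes the proof. ∎

### B.3. Proof of part (b)

Take a planted clique instance with $k_0+2$ parts of size $d_0$. Identify the first $k_0$ parts with $[d]$, and let $K$ be the set of clique vertices in them.

We try all $d_0^2$ guesses for the remaining two clique vertices and check each final answer. It therefore suffices to analyze the correct guess. The distributional statements below are conditional on $K$ and, from Step 2 on, on the sets chosen there.

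**Step 1: Gaussian entries.** Take the adjacency matrix on $[d]$ and fill its diagonal with the adjacency row of the first guessed vertex. Keep the row of the second guessed vertex as a separate vector. Up to symmetry, these bits are independent. A bit equals $1$ if all its indices lie in $K$, and is fair otherwise.

Let $\mu=1/\log d$, and let $\varphi$ be the standard normal density. Let $p_1$ be the density of $N(\sqrt2\mu,1)$ conditioned on $|x|\le1/(8\mu)$. For large $d$ we have $p_1\le2\varphi$, so $p_0=2\varphi-p_1$ is also a density. Both can be sampled by rejection from $\varphi$.

Replace each bit $b$ by a sample from $p_b$. A fair bit becomes $N(0,1)$. A planted bit becomes $N(\sqrt2\mu,1)$, up to total variation $e^{-\Omega(\log^2d)}$.

To remove the symmetry, add a matrix of standard Gaussians that is antisymmetric off the diagonal, and divide by $\sqrt2$. Likewise add standard Gaussian noise to the vector and divide by $\sqrt2$. Up to $o(1)$ in total variation, we obtain a matrix $X$ and a vector $X_0$ with independent unit-variance Gaussian entries and means
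$$\mu\mathbf 1_K\mathbf 1_K^\top\qquad\text{and}\qquad\mu\mathbf 1_K .$$

**Step 2: spreading the clique.** If $r=1$, let $B_i=\{i\}$. Otherwise, for each vertex $i$, let $B_i$ be an independent uniform $r$-subset of its part. Then $S=\bigcup_{i\in K}B_i$ has the law required in B.1.

Let $Q$ be the block-diagonal matrix whose $i$th column is
$$(\mathbf 1_{B_i}-\alpha\mathbf 1_{\mathrm{part}(i)})/\sigma,\qquad\sigma^2=r\log d .$$
With probability $1-o(1)$,
$$
\|Q\|\le1,\qquad |B_i\cap B_{i'}|\le r/2\quad(i\ne i'). \tag{6}
$$
This is immediate for $r=1$. Otherwise, the first claim follows from matrix Chernoff in each block with $B=r$ and $\mu_+=2r$. The second fails for a given pair with probability at most $2^r\alpha^{r/2}$, and $r=d^{\Omega(1)}$.

Form $QXQ^\top$ and $QX_0$. Since $\|Q\|\le1$, adding independent Gaussian noise restores identity covariance. Note that $Q\mathbf 1_K=(\mathbf 1_S-\alpha\mathbf 1)/\sigma$.

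Put $a=\mu(1-\alpha)/\sigma^2$, and add $a\alpha$ to every matrix entry. Row $j$ now has mean $a\mathbf 1_S$ for $j\in S$, and mean $\frac{a\alpha}{1-\alpha}\mathbf 1_{S^c}$ for $j\notin S$. In both cases the mean is $4a\sqrt k\,c_j$. Adding $\mu\alpha/\sigma$ to every entry of the vector gives it mean $(\mu/\sigma)\mathbf 1_S$, where $\mu/\sigma\ge a$.

**Step 3: cloning.** A variable $N(\vartheta,1)$ yields $E$ independent $N(\vartheta/\sqrt E,1)$ variables: append $E-1$ standard Gaussians and rotate. Means can also be shrunk by any known factor, by scaling and adding noise.

By (3), $4a\sqrt{k/E}\ge\log d$. So, independently for each environment, we obtain independent vectors
$$
Y_j\sim N(c_j\log d,\,I)\quad(j\in[d]),\qquad Y_0\sim N(\tfrac14w\log d,\,I).
$$

**Step 4: producing (4).** Draw $\zeta\sim N(0,8/3)$. With fresh standard Gaussian vectors $\xi_0,\dots,\xi_d$, put
$$
g=\frac{4\zeta}{\log d}Y_0+\sqrt{\frac{16}3-\frac{16\zeta^2}{\log^2d}}\;\xi_0,\qquad
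F_j=\frac{g_j}{\log d}Y_j+\sqrt{\frac12-\frac{g_j^2}{\log^2d}}\;\xi_j .
$$
With probability $1-o(1)$, all the square roots are real in all environments.

Given $\zeta$, we have $g\sim N(\zeta w,\frac{16}3I)$, so $g\sim N(0,\Gamma)$. Given $g$, the rows $F_j\sim N(g_jc_j,I/2)$ are independent. Hence $(F+F^\top,g)$ has the law of $(W,g)$ in (4), up to $o(1)$ in total variation over all environments.

**Step 5: producing samples.** For symmetric $H$, we have
$$\operatorname{Var}\langle\Omega^{1/2}Z\Omega^{1/2},H\rangle=2\operatorname{tr}(\Omega H\Omega H)\ge2\|H\|_F^2 .$$
So we can write
$$
\Omega^{1/2}Z\Omega^{1/2}\overset d=\begin{pmatrix}0&\xi\\ \xi^\top&0\end{pmatrix}+\Xi ,
$$
where $\xi\sim N(0,I)$ and $\Xi$ is an independent Gaussian matrix whose law depends only on the known matrix $\Omega$. By Lemma 1,
$$
\hat\Omega=\Omega+\tau\begin{pmatrix}W&Rg\\Rg^\top&0\end{pmatrix}+2\tau R\,\Xi
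$$
has law (5).

Output the data matrix $\sqrt n\,O\hat\Omega^{1/2}$, where $O$ is a uniform $n\times(d+1)$ matrix with orthonormal columns. Abort if $\hat\Omega$ is not positive definite. By rotational invariance, this is the conditional law of centered Gaussian data given their second-moment matrix. By Lemma 2, the whole output is within $o(1)$ in total variation of data from the hard family with invariant set $S$.

**Step 6: decoding.** Run the supposed algorithm, and process every vector on its list as follows. Divide it by $R$ to obtain $v$. In each part, select the vertex $i$ for which $\mathbf 1_{B_i}/\sqrt k$ is closest to the restriction of $v$.

Suppose $\|v-w\|\le1/10$. By (6), the candidates within a part are at distance at least $\sqrt{r/k}=k_0^{-1/2}$ from one another. Each wrong selection therefore accounts for squared error at least $1/(4k_0)$. So at most $k_0/25$ selections are wrong.

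With probability $1-o(1)$, no vertex outside the clique has more than $0.6k_0$ neighbors in $K$. The clique is then exactly the set of vertices adjacent to at least $0.9k_0$ of the selected vertices. This contradicts the conjecture. ∎

## C. Proof of Theorem 2

The moments are affine functions of the variables $W^e_{ij}$ for $i<j$, $W^e_{ii}/\sqrt2$, and $h^e_j$. Under $\mathbb Q$, these are independent standard Gaussians.

Under $\mathbb P$, given $S$, each environment is Gaussian with covariance $I+K_S$. The nonzero entries of $K_S$, for $i,j\in S$, are as follows.

| Pair of variables | Entry |
|---|---|
| $h_j$ and $W_{ij}$, $i\ne j$ | $1/\sqrt k$ |
| $h_j$ and $W_{jj}/\sqrt2$ | $\sqrt{2/k}$ |
| $h_i$ and $h_j$ (including $i=j$) | $1/k$ |

Let $a_{\mathbf i}(S)$ be the expectation, given $S$, of the orthonormal Hermite polynomial with multi-index $\mathbf i$. By Cauchy–Schwarz, it suffices to prove
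$$
\mathbb E_{S,S'}\sum_{1\le|\mathbf i|\le D}a_{\mathbf i}(S)a_{\mathbf i}(S')\le196\,ED/k, \tag{7}
$$
where $S'$ is an independent copy of $S$.

A term vanishes unless every variable in $\mathbf i$ has all its feature indices in $S\cap S'$. On those variables, the two laws agree and have covariance $I+K$, where $K$ is the common restriction of $K_S$ and $K_{S'}$.

Let $\ell=|S\cap S'|$. The off-diagonal block $B$ of $K$ satisfies $BB^\top=(\ell I+\mathbf 1\mathbf 1^\top)/k$, and the remaining nonzero block is $\mathbf 1\mathbf 1^\top/k$. Hence
$$
\|K\|^2\le6\ell/k,\qquad\|K\|_F^2\le6\ell^2/k .
$$

The sum of squared Hermite coefficients of a given degree is invariant under rotations, so we may diagonalize $K$. For $N(0,1+\lambda)$, the odd coefficients vanish and the squared coefficient of degree $2p$ is $\binom{2p}p(\lambda/2)^{2p}$. So the degree-$2p$ part of the sum in (7) is the coefficient of $z^p$ in
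$$
\prod_i(1-z\lambda_i(K)^2)^{-E/2}=\exp\Big(\frac E2\sum_{q\ge1}\frac{z^q}q\operatorname{tr}K^{2q}\Big).
$$
Since $\operatorname{tr}K^{2q}\le\ell(6\ell/k)^q$, this series is dominated coefficientwise by $(1-6z\ell/k)^{-E\ell/2}$. The coefficient is therefore at most
$$
\Big(\frac{6\ell}k\cdot\frac{e(E\ell/2+p)}p\Big)^p\le\Big(\frac{6eE(\ell+p)^2}{kp}\Big)^p .
$$

The moment generating function of the hypergeometric variable $\ell$ is at most the corresponding binomial one. So $\mathbb Ee^\ell\le\exp((e-1)k^2/d)\le e^2$. Also $(\ell+p)^{2p}\le(2p/e)^{2p}e^{\ell+p}$. The expected coefficient is thus at most $e^2(24Ep/k)^p$.

For $p\le D/2$, this is at most $e^2(12ED/k)^p$. Since $12ED/k\le1/2$, the sum over $p\ge1$ is at most $24e^2ED/k$, which proves (7). ∎

## D. Proofs of Theorems 3 and 4

### D.1. Preliminaries

For $J\subseteq[d]$, let $\hat A_J$ and $\hat b_J$ stack the $\hat A_j$ and $\hat b_j$ over $j\in J$. For Theorem 4, run the sparse rule on $(\hat A_J,\hat b_J)$ for every $J$ of size $t$. Theorem 3 has $t=1$.

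It suffices to reach error $C\kappa\eta$, because replacing $\eta$ by $\eta/(C\kappa)$ changes the hypotheses only by a power of $\Lambda$.

Let $k_*=k$ for the sparse rule and $k_*=d/k$ for the dense rule. For large constants $C_0,C_1,C_2$, put
$$
\bar\nu=C_0\nu\sqrt L,\qquad\theta=\frac1{12+8\bar\nu/\eta},\qquad
s=\Big\lceil\frac{C_1\kappa^2k_*}{\theta^2}\Big\rceil,\qquad T=\Big\lceil\frac{C_1\kappa^2L}{\theta^2}\Big\rceil,
$$
$$
D=sT+1,\qquad m=\Big\lceil\frac{C_2\kappa^2LD}{\theta^2t}\Big\rceil,\qquad N=mt .
$$
Since $1/\theta\le C\Lambda$, the algorithm uses $2m(T+1)\le\Lambda^Ck_*/t$ environments.

Let $q=sT+k$ for the sparse rule and $q=d$ for the dense rule. When $\nu>0$, the sample conditions give $n\ge\Lambda^C$. In all cases they give
$$
\bar\nu\sqrt q\,(\eta+R+\bar\nu)\le c\eta \tag{8}
$$
for as small a constant $c$ as we need.

Call an event *likely* if it fails with probability at most $e^{-C'L}$, where $C'$ can be made large by the choice of constants. We use only $\mathrm{poly}(d,\Lambda)$ such events, so they hold together with probability at least $1-1/d$.

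Two estimates will be used repeatedly.

*Sampling error.* Condition on the environments. By Bernstein's inequality, it is likely that every entry of every $\hat A_j-A_j$ and $\hat b_j-b_j$ is at most $\bar\nu$ in absolute value. In particular,
$$
\|(\hat A_J-A_J)v\|\le\bar\nu\sqrt{m|J|q}\,\|v\|\quad\text{for $q$-sparse }v. \tag{9}
$$
For any $a\in\mathbb R^m$ determined by the environments and earlier batches, Bernstein's inequality also makes it likely that
$$
|\langle a,\hat b_j-b_j\rangle|\le\bar\nu\|a\|. \tag{10}
$$

*Shift size.* Let $A^1,\dots,A^m$ be the population difference matrices in a batch. By Assumption 2, $\sum_i\langle A^i,H^i\rangle$ is sub-Gaussian with variance proxy $2\kappa^2\sum_i\|H^i\|_F^2$. Apply this to $\langle z,A_Jv\rangle$ and take nets in $z$ and $v$. For a fixed subspace $U$, with probability at least $1-e^{-x}$,
$$
\|A_Jv\|\le C\kappa\sqrt{m|J|+\dim U+x}\;\|v\|\quad\text{for all }v\in U. \tag{11}
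$$
For $J=\{j\}$, this uses only the row version at $j$.

### D.2. Technical lemmas

Fix $J\subseteq S$ of size $t$. Under the row version, $J$ consists of the row named in that assumption. Write $A=A_J$, $\hat A=\hat A_J$ and $\xi=\hat b_J-\hat A\beta$.

Let $V$ be the current space for $J$, and put
$$U=V+\operatorname{span}(\beta),\qquad\delta=\beta-\Pi_V\beta .$$
These are independent of the current batch. We have $\dim U\le D$, and every vector in $U$ is $q$-sparse.

**Lemma 3.** The following are likely.

1. For all $v\in U$, $\frac12\sqrt N\|v\|\le\|\hat Av\|\le C\kappa\sqrt N\|v\|$. Under the sparse rule, the upper bound also holds for all $s$-sparse $v$.
2. $\|\xi\|\le(\bar\nu+\eta)\sqrt N$ and $\|\Pi_{\hat AU}\xi\|\le\eta\sqrt N/4$.

*Proof.* The upper bounds follow from (8), (9) and (11), with a union bound over at most $d^s$ supports.

For the lower bound, let $Y_i$ be the quadratic form $v\mapsto\|(A^iv)_J\|^2$ on $U$. For unit $v$, the symmetric part of $e_jv^\top$ has squared Frobenius norm at least $1/2$. Each $A^i$ is a difference of two independent centered shifts. Hence $\mathbb EY_i(v)\ge t$ and $\mathbb EY_i(v)^2\le C\kappa^4t^2$.

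Since $t\le D$, (11) for one pair shows that $\|Y_i\|\le C\kappa^2D$ except with probability $e^{-D}$. Replace $Y_i$ by zero on the exceptional event. By Cauchy–Schwarz, its mean decreases by at most $C\kappa^2te^{-D/2}\le t/4$.

Matrix Chernoff and $N\ge C_2\kappa^2LD$ now make it likely that $\|Av\|^2\ge N\|v\|^2/2$ on $U$. Apply (8) and (9) to pass to $\hat A$.

Claim 2 is trivial for exact moments, so let $t=1$. Write $\xi=\xi_0-(\hat A-A)\beta$, where $\xi_0=\hat b_J-b_J$. The second term has norm at most $c\eta\sqrt N$ by (8) and (9), and $\|\xi_0\|\le\bar\nu\sqrt N$. This gives the first bound.

Apply (10) with $a=Av$ for each $v$ in an orthonormal basis of $U$. Together with claim 1 and (9), this gives
$$
\|\Pi_{\hat AU}\xi_0\|\le\frac2{\sqrt N}\|\Pi_U\hat A^\top\xi_0\|
\le C\kappa\bar\nu\sqrt D+2\bar\nu^2\sqrt{qN}\le\eta\sqrt N/8 ,
$$
by the choice of $m$ and (8). ∎

**Lemma 4.** On the event of Lemma 3, if $\|\delta\|\ge\eta$, the normalized residual $z$ satisfies
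$$\langle z,\hat A\delta\rangle\ge\theta\sqrt N\|\delta\| .$$

*Proof.* Put $p=(I-\Pi_{\hat AV})\hat A\delta$, which lies in $\hat AU$. Since $\delta\perp V$,
$$
\|p\|=\min_{v\in V}\|\hat A(\delta-v)\|\ge\tfrac12\sqrt N\|\delta\|\ge\tfrac12\eta\sqrt N .
$$
The residual is $\mathrm{res}=p+(I-\Pi_{\hat AV})\xi$. By claim 2 of Lemma 3,
$$
\langle\mathrm{res},\hat A\delta\rangle=\|p\|^2+\langle\xi,p\rangle\ge\tfrac12\|p\|^2,\qquad
\|\mathrm{res}\|\le(3+2\bar\nu/\eta)\|p\| .
$$
Divide the first estimate by the second. ∎

The next lemma shows that the invalid equations cannot create many large singular values. It holds for all residuals simultaneously, so it needs no assumption on the spurious correlations.

**Lemma 5.** Under the dense rule with $s<d$, the following is likely. For all $z_1,\dots,z_d$ in the unit ball of $\mathbb R^m$, the matrix $M$ with rows $\hat A_j^\top z_j$ satisfies
$$\sigma_{s+1}(M)\le C\kappa\sqrt{dm/s}.$$

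*Proof.* Let $Q$ range over matrices of rank at most $s$ and Frobenius norm $1$, with rows $Q_j$. Put $z^i=(z_{1i},\dots,z_{di})$ and
$$
F(z,Q)=\sum_j\langle z_j,A_jQ_j\rangle=\sum_{i=1}^m\langle A^i,\operatorname{diag}(z^i)Q\rangle .
$$
Since $\sum_i\|\operatorname{diag}(z^i)Q\|_F^2=\sum_j\|z_j\|^2\|Q_j\|^2\le1$, this variable has variance proxy $2\kappa^2$.

Take a $1/8$-net for each $z_j$ and the low-rank net for $Q$. There are at most $17^{md}72^{(2d+1)s}$ net points, and $s\le m$. So it is likely that $F\le C\kappa\sqrt{dm}$ on the net.

The function $F$ is bilinear. A difference of two matrices of rank at most $s$ splits into two such matrices, neither of larger Frobenius norm than the difference. Thus $\sup F\le\max_{\rm net}F+\frac38\sup F$, and $\sup F\le C\kappa\sqrt{dm}$.

By (9) and (8), replacing $A_j$ by $\hat A_j$ changes $F$ by at most
$$\bar\nu\sqrt{md}\sum_j\|Q_j\|\le\bar\nu d\sqrt m\le\sqrt{dm}.$$
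Finally, $\sup_Q\langle M,Q\rangle=(\sum_{i\le s}\sigma_i(M)^2)^{1/2}\ge\sqrt s\,\sigma_{s+1}(M)$. ∎

### D.3. Proof of the main theorems

Suppose $\|\delta\|\ge\eta$, and let $V'$ be the space added in the current round. We claim that
$$
\|\Pi_{V'}\delta\|\ge(c\theta/\kappa)\|\delta\|. \tag{12}
$$
This is trivial if $s\ge d$, so assume $s<d$.

**Step 1: the sparse rule.** Let $g=\hat A^\top z$, and let $I$ be the set of its $s$ largest coordinates. Lemma 3 gives $\|g_I\|\le C\kappa\sqrt N$. Hence $|g_i|\le C\kappa\sqrt{N/s}$ for $i\notin I$.

Since $V$ is a coordinate subspace, $\delta$ is $k$-sparse. Lemma 4 gives
$$
\theta\sqrt N\|\delta\|\le\langle g,\delta\rangle\le C\kappa\sqrt N\|\delta_I\|+C\kappa\sqrt{Nk/s}\,\|\delta\| .
$$
By the choice of $s$, the last term is at most half of the left side. This proves (12).

**Step 2: the dense rule.** Here all rows share the same $V$ and $\delta$. Applying Lemma 4 to every $j\in S$ gives $\|(M\delta)_S\|\ge\theta\sqrt{km}\|\delta\|$.

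Since $km\ge d$, estimates (11), (9) and (8) make it likely that
$$\|(Mv)_S\|\le\|\hat A_Sv\|\le C\kappa\sqrt{km}\|v\|\quad\text{for all }v\in\mathbb R^d .$$
Split $\delta$ along $V'$ and its orthogonal complement. Lemma 5 gives
$$
\theta\sqrt{km}\|\delta\|\le C\kappa\sqrt{km}\,\|\Pi_{V'}\delta\|+C\kappa\sqrt{dm/s}\,\|\delta\| .
$$
Again the last term is at most half of the left side, which proves (12).

**Step 3: convergence and refitting.** The distance from $\beta$ to $V+V'$ is at most $\|\delta-\Pi_{V'}\delta\|$. By (12), each round multiplies $\|\delta\|^2$ by at most $1-c\theta^2/\kappa^2$ as long as $\|\delta\|\ge\eta$. The distance never increases and starts at most $R$. After $T$ rounds, therefore, $\|\delta\|\le\eta$.

On the last batch, the fitted vector $\hat v$ satisfies
$$\hat A(\hat v-\Pi_V\beta)=\Pi_{\hat AV}(\hat A\delta+\xi).$$
Lemma 3 yields $\|\hat v-\beta\|\le C\kappa\eta$, which suffices by D.1.

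Each round consists of least-squares fits followed by sorting or one singular value decomposition. This gives the stated running times and completes the proofs of Theorems 3 and 4. ∎
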